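# ON THE LOSS OF STRONG CONVERGENCE UNDER NESTEROV ACCELERATION IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the nondecreasing Nesterov parameter sequences with eventually monotone slack, we determine those for which acceleration always preserves the strong convergence, from all starting points, of the proximal gradient method. We also determine those for which the accelerated method converges strongly for every even objective. FISTA has neither property. The counterexamples are inconsistent split convex feasibility problems; on consistent ones, strong convergence is preserved.

*2020 Mathematics Subject Classification.* 47H09, 47J26, 90C25.

*Key words and phrases.* Even functional, FISTA, Hilbert space, Nesterov acceleration, split feasibility problem, strong convergence.

Consider real Hilbert spaces $H$ and $H'$, nonempty closed convex sets $\Omega, C_1,\dots,C_p\subset H$ and $Q_1,\dots,Q_r\subset H'$, and bounded linear operators $T_j:H\to H'$. One of $p$ and $r$ may be zero. Given positive weights $\alpha_i$ and $\beta_j$, put

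$$f(x):=\frac12\sum_{i=1}^p\alpha_i\operatorname{dist}(x,C_i)^2+\frac12\sum_{j=1}^r\beta_j\operatorname{dist}(T_jx,Q_j)^2. \tag{1}$$

The gradient of $f$ is Lipschitz with constant $L=\sum\alpha_i+\sum\beta_j\|T_j\|^2$. The *multiple-set split convex feasibility problem* (MSCFP) of [10] and [14] asks for a zero of $f$ in $\Omega$. It is *consistent* if there is one. Otherwise the minimizers of $f$ over $\Omega$ serve as generalized solutions.

Masad and Reich [14] showed that the iterates of $P_\Omega(I-s\nabla f)$, $0<s<2/L$, converge weakly whenever such minimizers exist. Norm convergence may fail [12], [5], but it holds if all the sets are symmetric about the origin [14, Theorem 8]. This is an instance of a principle going back to [9] and [3]: symmetry turns weak convergence into strong convergence. We ask whether this principle, and strong convergence in general, survive acceleration.

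It is convenient to work in a wider setting. By a *problem* we mean a convex functional $f:H\to\mathbb R$ with an $L$-Lipschitz gradient, a proper lower semicontinuous convex functional $g$ such that $F:=f+g$ attains its minimum, and a step size $s\in(0,1/L]$. We set

$$S:=\operatorname{prox}_{sg}(I-s\nabla f). \tag{2}$$

For an MSCFP, $g$ is the indicator function of $\Omega$. Call a sequence $(t_n)_{n=1}^\infty$ *admissible* if

$$1=t_1\le t_2\le\cdots\quad\text{and}\quad t_{n+1}^2-t_{n+1}\le t_n^2 . \tag{3}$$

The accelerated method of [16] and [7] starts from $y_0=x_0\in H$ and computes

$$x_n=Sy_{n-1},\qquad y_n=x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1}),\qquad n\ge1. \tag{4}$$

We measure the *slack* in (3) by

$$\delta_n:=1-\frac{t_{n+1}^2-t_n^2}{t_{n+1}}\in[0,1]. \tag{5}$$

Every sequence in $[0,1]$ is the slack of exactly one admissible sequence. The choice $\delta_n\equiv1$ gives the unaccelerated iteration $x_n=S^nx_0$, and $\delta_n\equiv0$ gives FISTA. The parameters $t_n=(n+a-1)/a$, $a\ge2$, have the decreasing slack $\delta_n=1-2/a+1/(a(n+a))$.

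Weak convergence of (4) was proved in [11] for $a>2$, and in [13] and [8] for FISTA. Bauschke and Tung [6] recently showed that it need not be strong. In their example, however, every choice of nonnegative momentum coefficients fails, including zero, so the failure is present before acceleration. In the positive direction, FISTA converges strongly for affinely constrained quadratic problems [4]. Evenness is known to give strong convergence for the heavy ball equation [1] and for the differential equation which corresponds to $a>2$ [2].

Our main result shows that acceleration itself can destroy strong convergence, even under symmetry, and that there are two distinct thresholds.

**Theorem 1.** *Let $(t_n)$ be admissible, and assume that $(\delta_n)$ is eventually monotone.*

(a) *We have $\lim\delta_n>0$ if and only if the following holds: for every problem in which $(S^nx)$ converges strongly for all $x\in H$, the sequence (4) converges strongly to a minimizer of $F$ for all $x_0\in H$.*

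(b) *We have $\sum\delta_n/n=\infty$ if and only if the following holds: for every problem in which $F$ is even, the sequence (4) converges strongly to a minimizer of $F$ for all $x_0\in H$.*

*When either condition fails, there is a counterexample which is an inconsistent MSCFP with $\Omega=H=\ell^2$, $p=0$, $r=1$ and $s=1/L$.*

Thus both properties hold for $a>2$, only the second holds for $\delta_n=1/\log(n+2)$, and neither holds for FISTA or for $a=2$.

The proof rests on seven lemmata, in all of which $(t_n)$ is admissible. Write

$$\Phi:=s(F-\min F),\quad \Phi_n:=\Phi(x_n),\quad d_n:=x_n-x_{n-1},\quad W_n:=\Phi_n+\tfrac12|d_n|^2,$$

$$u_0:=x_0,\quad u_n:=x_n+(t_n-1)d_n,\quad E_n(z):=t_n^2\Phi_n+\tfrac12|u_n-z|^2,\quad \sigma_n:=\sum_{k=1}^nt_k .$$

For $n\ge1$ we have

$$x_n=\Big(1-\frac1{t_n}\Big)x_{n-1}+\frac{u_n}{t_n},\qquad y_{n-1}=\Big(1-\frac1{t_n}\Big)x_{n-1}+\frac{u_{n-1}}{t_n}, \tag{6}$$

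and (3) gives

$$t_{n+1}\le t_n+1,\qquad t_n^2\le\sigma_n\le nt_n. \tag{7}$$

In particular, $\sum1/t_n=\infty$. Hence, by (6), if $(u_n)$ converges weakly or strongly, then $(x_n)$ converges in the same sense to the same limit.

We use the standard proximal gradient inequality (see [7, Lemma 2.3] and [11]):

$$\Phi(Sy)+\tfrac12|Sy-w|^2\le\Phi(w)+\tfrac12|y-w|^2,\qquad y,w\in H. \tag{8}$$

The first lemma collects estimates of the kind found in those two papers.

**Lemma 2.** *For $n\ge1$ and $z\in H$,*

$$E_{n+1}(z)\le E_n(z)-\delta_nt_{n+1}\Phi_n+t_{n+1}\Phi(z). \tag{9}$$

*If $x^*$ minimizes $F$ and $D:=|x_0-x^*|$, then $E_n(x^*)\le D^2/2$, $|x_n-x^*|\le D$ and $\sum\delta_nt_n\Phi_n<\infty$. If $(\eta_n)$ is nonnegative and nonincreasing and $\sum\eta_nt_n\Phi_n<\infty$, then $\sum\eta_nt_nW_n<\infty$.*

*Proof.* Let $t=t_{n+1}$ and $w=(1-1/t)x_n+z/t$. By (6) and (8),

$$E_{n+1}(z)\le t^2\Phi(w)+\tfrac12|u_n-z|^2. \tag{10}$$

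Convexity gives $t^2\Phi(w)\le(t^2-t)\Phi_n+t\Phi(z)$, and $t^2-t=t_n^2-\delta_nt$. This proves (9). For $n=0$, inequality (10) gives $E_1(x^*)\le D^2/2$. The next three assertions follow from (9) and the fact that $x_n$ is a convex combination of $u_1,\dots,u_n$.

Taking $y=y_n$ and $w=x_n$ in (8), we obtain

$$t_{n+1}^2W_{n+1}\le t_{n+1}^2\Phi_n+\tfrac12(t_n-1)^2|d_n|^2\le t_n^2W_n+2t_n\Phi_n-\tfrac12t_n|d_n|^2 .$$

To get the last assertion, multiply by $\eta_n\ge\eta_{n+1}$ and sum. □

Next we compare (4) with the orbits of $S$, in the spirit of the almost-orbits of [15].

**Lemma 3.** *If $\sum t_n\Phi_n<\infty$ and all the orbits of $S$ converge strongly, then $(x_n)$ converges strongly to a minimizer of $F$.*

*Proof.* By Lemma 2, $\sum t_nW_n<\infty$. Fix $m\ge1$ and put $k_n:=\lceil t_{n+1}\rceil\le3t_n$. Define

$$z_m:=x_m,\qquad z_{n+1}:=S^{k_n}z_n,\qquad \varphi_n:=\Phi(z_n),\qquad n\ge m.$$

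Inequality (8) with $w=y$ shows that $\Phi$ does not increase along the orbits of $S$. Together with the Cauchy–Schwarz inequality, it gives $|z_n-z_{n+1}|^2\le2k_n(\varphi_n-\varphi_{n+1})$. Adding $k_n$ instances of (8), we also get

$$k_n\big(\varphi_{n+1}-\Phi(w)\big)\le\tfrac12|z_n-w|^2-\tfrac12|z_{n+1}-w|^2. \tag{11}$$

The choice $w=x^*$ yields $\sum k_n\varphi_{n+1}\le D^2/2$. Summation by parts now gives

$$\sum_{n\ge m}t_n|z_n-z_{n+1}|^2\le6\sum_{n\ge m}t_n^2(\varphi_n-\varphi_{n+1})\le6\Big(t_m^2\Phi_m+\sum_{n\ge m}t_{n+1}\varphi_{n+1}\Big)\le6D^2 .$$

By (9), and by (11) with $w=x_n$,

$$E_{n+1}(z_{n+1})\le E_n(z_{n+1})+k_n\varphi_{n+1}\le E_n(z_n)+k_n\Phi_n+\langle u_n-x_n,z_n-z_{n+1}\rangle .$$

Since $|u_n-x_n|\le t_n|d_n|$, it follows that for all $n\ge m$,

$$\tfrac12|u_n-z_n|^2\le\varepsilon_m:=t_m^2W_m+3\sum_{k\ge m}t_k\Phi_k+\sqrt6\,D\Big(\sum_{k\ge m}t_k|d_k|^2\Big)^{1/2}.$$

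The sequence $(z_n)$ converges strongly, so $\limsup_{k,n\to\infty}|u_k-u_n|\le2\sqrt{2\varepsilon_m}$. We have $\liminf\varepsilon_m=0$, because $\sum t_nW_n<\infty$ and $\sum1/t_n=\infty$. Thus $(u_n)$, and with it $(x_n)$, converges strongly. The limit is a minimizer because $\Phi_n\to0$. □

The following lemma adapts the reflection argument of [9] and [3].

**Lemma 4.** *Let $F$ be even. Suppose that $\delta_n\ge\eta_n$ for all large $n$, where $(\eta_n)$ is nonnegative and nonincreasing and $\sum\eta_n/n=\infty$. Then $(x_n)$ converges strongly to a minimizer of $F$.*

*Proof.* Lemma 2 and (7) give $\sum(\eta_n/n)\sigma_nW_n<\infty$. Hence $\sigma_nW_n\to0$ along some infinite set $J$ of indices. Along $J$ we then have $t_n^2\Phi_n\to0$ and $u_n-x_n\to0$. Since the origin is a minimizer, $E_n(0)$ converges, and so $|x_n|$ has a limit $\rho$ along $J$.

For $m<n$ in $J$, sum (9) with $z=-x_n$ from $m$ to $n-1$. As $\Phi(-x_n)=\Phi_n$, we get

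$$\tfrac12|u_n+x_n|^2\le t_m^2\Phi_m+\tfrac12|u_m+x_n|^2+\sigma_n\Phi_n .$$

Therefore $\liminf|x_m+x_n|\ge2\rho$ as $m,n\to\infty$ in $J$. By the parallelogram law, $(x_n)_{n\in J}$ converges strongly, and its limit $x^*$ is a minimizer. The nonincreasing sequence $E_n(x^*)$ tends to zero along $J$, so it tends to zero. Hence $u_n\to x^*$ and $x_n\to x^*$. □

We turn to the counterexamples.

**Lemma 5.** *If $\delta_n\to0$ or $\sum\delta_n/n<\infty$, then $t_n/n\to1/2$ and $\sigma_n/t_n^2\to1$.*

*Proof.* In both cases the Cesàro means of $(\delta_n)$ tend to zero (in the second, by Kronecker's lemma). We have

$$t_{n+1}-t_n=(1-\delta_n)\frac{t_{n+1}}{t_{n+1}+t_n}.$$

The fraction is at least $1/2$, so $t_n\to\infty$. By (7), the fraction then tends to $1/2$. Both assertions follow. □

In each example we first prescribe a trajectory and then find a problem which generates it. Let $\Delta:=\prod_{n\ge1}[1,1+1/\sigma_n]$, with the product topology. Suppose we are given $\omega\in\Delta$, integers $0=n_0<n_1<\cdots$, and vectors $U_0,U_1,\ldots\in\ell^2$. For $n$ in the block $I_j:=\{n_j+1,\dots,n_{j+1}\}$, put

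$$\lambda_n:=\sum_{k=n_j+1}^nt_k\omega_k,\qquad w_j:=\lambda_{n_{j+1}},\qquad\theta_n:=\frac{\lambda_n}{w_j},$$

$$a_j:=\frac{U_j-U_{j+1}}{w_j},\qquad u_n:=U_j-\lambda_na_j=(1-\theta_n)U_j+\theta_nU_{j+1}.$$

Set $x_0=u_0=U_0$, and define $x_n$ and $y_n$ by (6). Then $y_0=x_0$, the second equation in (4) holds, and

$$y_{n-1}-x_n=\omega_na_j,\qquad n\in I_j. \tag{12}$$

We also need the numbers $\mu_n=(1-1/t_n)\mu_{n-1}+\lambda_n/t_n$, where the recursion is restarted from the value $0$ in each block.

A *model* consists of integers $n_j$, independent of $\omega$, and, for each $\omega\in\Delta$, of vectors $U_j$ and a continuous convex functional $N:\ell^2\to[0,\infty)$ with $N(0)=0$, such that:

(M1) $a_j\in\partial N(x_n)$ for all $j\ge0$ and $n\in I_j$;

(M2) each number $N(x_n)$ depends continuously on $\omega$, and $\sup_{n,\omega}\sigma_nN(x_n)<\infty$.

**Lemma 6.** *Given a model, there are $\omega\in\Delta$ and $\varepsilon>0$ with the following property. Put $\psi(x):=1+\varepsilon^2N(x/\varepsilon)$, and consider the MSCFP with*

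$$\Omega=H=\ell^2,\quad H'=H\times\mathbb R,\quad p=0,\quad r=1,\quad T_1x=(x,0),\quad Q_1=\operatorname{epi}\psi,\quad\beta_1=s=1 .$$

*This MSCFP is inconsistent, the origin minimizes $f$, and the method (4) started at $\varepsilon x_0$ generates $(\varepsilon x_n)$. If $N$ is even, then so is $f$.*

*Proof.* Choose $\varepsilon$ so that $\varepsilon^2\sigma_nN(x_n)\le1$ for all $n$ and $\omega$. Then $\omega\mapsto(1+\varepsilon^2N(x_n))_{n\ge1}$ is a continuous self-mapping of the compact convex set $\Delta$. By the Schauder–Tychonoff theorem it has a fixed point $\omega$. For this $\omega$ we have $\omega_n=\psi(\varepsilon x_n)$ for all $n\ge1$.

Since $\psi\ge\psi(0)=1$, we have $f\ge f(0)=1/2$. Evenness of $N$ clearly passes to $f$. Moreover, $L=1$ and $P_{Q_1}(y,0)=(Sy,\psi(Sy))$. The description of the normals to an epigraph shows that

$$x=Sy\iff y-x\in\psi(x)\,\partial\psi(x). \tag{13}$$

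By (12) and (M1), $\varepsilon x_n=S(\varepsilon y_{n-1})$. □

The first example, like that of [12], moves the iterates along an orthonormal sequence on widely separated time scales. The mechanism is different, however. A gentle linear slope makes the unaccelerated iteration approximately project onto a half-space, whereas (4) with small slack approximately reflects in its boundary.

**Lemma 7.** *If $\delta_n\to0$, then there is an MSCFP as in Lemma 6 for which all the orbits of $S$ converge strongly, but some sequence (4) converges only weakly.*

*Proof.* Let $(e_j)_{j\ge0}$ be an orthonormal basis of $\ell^2$. We take $U_j=\rho_je_j$, with $\rho_j>0$ to be chosen. The recursion (6) expresses $x_{n_{j+1}}$ as a convex combination of $U_0,\dots,U_{j+1}$, with coefficients independent of the $\rho_i$. Denote the last two coefficients by $\kappa_j$ and $\kappa_j'$.

*Step 1: choice of the blocks.* Fix $n_1,\dots,n_j$ and let $n=n_{j+1}\to\infty$. We have $\kappa_j'=\mu_n/\lambda_n$, and $\lambda_n/t_n^2\to1$ by Lemma 5. The numbers $v_n:=\mu_n/t_n^2$ satisfy

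$$v_n=\Big(1-\frac1{t_n}\Big)\Big(1-\frac{1-\delta_{n-1}}{t_n}\Big)v_{n-1}+\frac{\lambda_n}{t_n^3}=\Big(1-\frac{2+o(1)}{t_n}\Big)v_{n-1}+\frac{1+o(1)}{t_n}.$$

Since $\sum1/t_n=\infty$, we get $v_n\to1/2$. These limits are uniform in $\omega$, because $\lambda_n$ and $\mu_n$ increase with $\omega$. The total coefficient of $U_0,\dots,U_{j-1}$ is at most $\prod_{k\in I_j}(1-1/t_k)$, which tends to zero. Hence $\kappa_j$ and $\kappa_j'$ tend to $1/2$ uniformly.

We may therefore choose $n_1,n_2,\ldots$ successively so that for all $\omega$ and $j\ge0$,

$$|\kappa_j-\tfrac12|,\ |\kappa_j'-\tfrac12|\le2^{-j-2},\qquad w_{j+1}\ge2^{j+1}t_{n_{j+1}+1}(w_j+2). \tag{14}$$

Define

$$\rho_0:=1,\qquad\rho_{j+1}^2:=\frac{\kappa_j\rho_j^2}{\kappa_j'(1+w_j/w_{j+1})}.$$

By (14), the $\rho_j$ lie between two positive constants independent of $\omega$. The definition ensures that

$$\langle a_j,x_{n_{j+1}}\rangle=\langle a_{j+1},x_{n_{j+1}}\rangle=\kappa_j'\rho_{j+1}^2/w_{j+1}. \tag{15}$$

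Put $N(x):=\sup_{j\ge0}\langle a_j,x\rangle$. Since $a_j\to0$, this functional is nonnegative and Lipschitz.

*Step 2: this is a model.* With $n=n_{j+1}$ and $t=t_{n+1}$, relations (6), (15) and (14) give

$$t\langle a_j,x_{n+1}\rangle=\rho_{j+1}^2\Big(\frac{(t-1)\kappa_j'}{w_{j+1}}-\frac{1-\theta_{n+1}}{w_j}\Big)\le\frac{\rho_{j+1}^2}{w_j}\Big(\frac{t(w_j+2)}{w_{j+1}}-1\Big)\le0 .$$

As $\langle a_j,u_n\rangle\le0$ for all $n>n_{j+1}$, it follows that $\langle a_j,x_n\rangle\le0$ for all such $n$.

Now let $n\in I_j$. We have just seen that $\langle a_k,x_n\rangle\le0$ for $k<j$. Also, $\langle a_k,x_n\rangle=0$ for $k\ge j+2$, and $\langle a_{j+1},x_n\rangle\ge0$. To compare $a_j$ with $a_{j+1}$, put

$$q_n:=\langle a_j-a_{j+1},x_n\rangle,\qquad q_n':=\langle a_j-a_{j+1},u_n\rangle .$$

Then $q_{n_j}\ge0$ and $q_n=(1-1/t_n)q_{n-1}+q_n'/t_n$. The numbers $q_n'$ decrease on $I_j$, because $\langle a_j,a_{j+1}\rangle<0$. If $q_n<0$ for a first $n\in I_j$, then $q_n'<0$, and $q$ stays negative to the end of the block. This contradicts (15).

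Thus $N(x_n)=\langle a_j,x_n\rangle$, which gives (M1). Property (M2) holds because $N(x_n)\le\rho_j^2/w_j$ and $\sigma_n\le w_0+\dots+w_j\le2w_j$, and all the formulas are continuous in $\omega$.

Apply Lemma 6. The sequence $(u_n)$, and hence $(x_n)$, tends weakly to zero, while $|x_{n_{j+1}}|\ge\rho_{j+1}/4$.

*Step 3: the orbits of $S$.* The mapping $S$ is a proximal mapping which fixes the origin. It is therefore nonexpansive, and its orbits converge weakly. The points with strongly convergent orbits form a closed set. It suffices to show that $z_k:=S^kz_0$ stays in a compact set when $z_0\in\operatorname{span}\{e_0,\dots,e_m\}$.

The functional $N$ is the support function of the compact convex set $\{\sum\zeta_ja_j:\zeta_j\ge0,\ \sum\zeta_j\le1\}$. Hence every element of $\partial N(z)$ is such a sum, with $\zeta_j>0$ only if $\langle a_j,z\rangle=N(z)\ge0$. Put $\pi_j^k:=\langle z_k,U_j\rangle$. By (13),

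$$\pi_j^{k+1}=\pi_j^k+\rho_j^2(\Lambda_{j-1}^k-\Lambda_j^k),$$

where $\Lambda_{-1}^k=0$, all $\Lambda_j^k\ge0$, and $\Lambda_j^k=0$ whenever $\pi_j^{k+1}<\pi_{j+1}^{k+1}$. In the latter case,

$$\pi_j^k\le\pi_j^{k+1}<\pi_{j+1}^{k+1}\le\pi_{j+1}^k .$$

By induction on $k$, the sequence $(\pi_j^k)_{j>m}$ is therefore nonincreasing. It tends to zero, so it is nonnegative.

For each $l$, the sum $\sum_{j\le l}\pi_j^k/\rho_j^2$ does not increase with $k$. Its first $m+1$ terms are bounded because $(z_k)$ is bounded. Thus $\sum_{j>m}\pi_j^k\le K$, with $K$ independent of $k$. Consequently $0\le\pi_j^k\le K/(j-m)$ for $j>m$, and $(z_k)$ is relatively compact. □

In this example the trajectory almost comes to rest between consecutive reflections. The proof of Lemma 4 shows that such rests force strong convergence when $F$ is even. The even example must therefore keep moving. It follows a discrete quadratic spline whose size is controlled by a nearly conserved energy.

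**Lemma 8.** *If $\sum\delta_n/n<\infty$, then there is an MSCFP as in Lemma 6, with $N$ and $f$ even, for which some sequence (4) tends weakly to zero and satisfies $\liminf|x_n|>0$.*

*Proof.* *Step 1: the blocks.* For large $n$ we have $t_n>1$, so there are positive numbers $b_n$ with $b_{n-1}=(1-1/t_n)b_n$. They satisfy

$$\frac{b_{n+1}/t_{n+1}^2}{b_n/t_n^2}=1+\frac{\delta_n}{t_{n+1}-1}.$$

By Lemma 5 and the hypothesis, we may normalize them so that $b_n/t_n^2\to1$. Put $b_n':=b_n-b_{n-1}=b_n/t_n$. The first recursion in (6) becomes

$$b_nx_n=b_{n-1}x_{n-1}+b_n'u_n. \tag{16}$$

Let $h>0$ be small, let $n_1$ be large, and put $n_{j+1}:=\lceil\sqrt{1+h}\,n_j\rceil$ for $j\ge1$. In this proof, $o(1)$ denotes a quantity which can be made arbitrarily small, uniformly in $j\ge1$, $n\ge n_1$ and $\omega\in\Delta$, by choosing first $h$ and then $n_1$. For $j\ge1$, define

$$R_j:=b_{n_j},\qquad A_j:=\sum_{n\in I_j}b_n'(1-\theta_n),\qquad B_j:=\sum_{n\in I_j}b_n'\theta_n .$$

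Set also $R_0:=R_1$ and $B_0:=A_1$.

We have $R_{j+1}-R_j=hR_j(1+o(1))$ and $t_n\omega_n=b_n'(1+o(1))$. For $n\in I_j$, it follows that $\theta_n=(b_n-R_j)/(R_{j+1}-R_j)+o(1)$. Since $b_n'/(R_{j+1}-R_j)=o(1)$, comparison with Riemann sums gives

$$w_j=hR_j(1+o(1)),\qquad A_j=hR_j(\tfrac12+o(1)),\qquad B_j=hR_j(\tfrac12+o(1)).$$

*Step 2: the spline.* Let $e$, $e_j$, $e_j'$ $(j\ge0)$ form an orthonormal basis of $\ell^2$. For numbers $\gamma_j\in[2,4]$ to be chosen, put

$$c_j:=\sqrt{\gamma_j-2}\;e_j+e_j'+e_{j+1}' .$$

Then $|c_j|^2=\gamma_j$, $\langle c_j,c_{j+1}\rangle=1$, and $\langle c_j,c_k\rangle=0$ if $|j-k|\ge2$. Put $V_j:=R_jc_j$ and, for $j\ge1$,

$$U_j:=\frac{V_j-V_{j-1}}{B_{j-1}+A_j},\qquad M_j:=V_j-A_jU_j=V_{j-1}+B_{j-1}U_j .$$

The vector $U_0$ will be chosen in Step 5. By Step 1,

$$hU_j\approx c_j-c_{j-1},\qquad\frac{M_j}{R_j}\approx\frac{c_{j-1}+c_j}2,\qquad h^2R_ja_j\approx2c_j-c_{j-1}-c_{j+1}. \tag{17}$$

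Here $\approx$ means that the two sides are linear combinations of the same vectors $c_i$, with coefficients which differ by $o(1)$. These coefficients do not depend on the $\gamma_i$.

Define $\bar x_n$, $n\ge n_1$, by $\bar x_{n_1}:=M_1/R_1$ and the recursion (16). Since $M_j+A_jU_j+B_jU_{j+1}=M_{j+1}$, we have $\bar x_{n_j}=M_j/R_j$ for all $j\ge1$.

For $n\in I_j$, let $\alpha$ and $\beta$ be the fractions of the sums $A_j$ and $B_j$ contributed by the indices up to $n$. As $\theta$ increases on $I_j$, we have $0\le\beta\le\alpha\le1$. Hence

$$b_n\bar x_n=(1-\alpha)M_j+(\alpha-\beta)V_j+\beta M_{j+1}\in\operatorname{conv}\{M_j,V_j,M_{j+1}\}. \tag{18}$$

*Step 3: matching consecutive blocks.* We claim that there are $\gamma_j=3+o(1)$, depending continuously on $\omega$, with $\gamma_0=\gamma_1=3$ and

$$\langle a_{j-1},M_j\rangle=\langle a_j,M_j\rangle,\qquad j\ge2. \tag{19}$$

By (17), equation (19), multiplied by $h^2$, has the form

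$$(\tfrac32+o(1))\gamma_j-(\tfrac32+o(1))\gamma_{j-1}+o(1)=0 .$$

Its coefficients are continuous in $\omega$ and independent of the $\gamma_i$. Suppose that $\gamma_0,\dots,\gamma_{j-1}\in[\frac52,\frac72]$ have been found. Then this equation determines $\gamma_j\in[2,4]$. We must show that the errors do not accumulate. Give the later $\gamma_i$ the provisional value $3$; they do not affect the following computation.

For $1\le i\le j$ and $n_i\le n\le\min\{n_{i+1},n_j\}$, put

$$N_n:=\langle a_i,\bar x_n\rangle,\qquad\mathcal E_n:=t_n^2N_n+\tfrac12|u_n|^2 .$$

By (19), this is unambiguous at the endpoints of the blocks. By (17),

$$h^2\mathcal E_{n_i}=\Big(\gamma_i-\frac{\gamma_{i-1}}2\Big)+\frac{\gamma_i+\gamma_{i-1}-2}2+o(1)=\frac32\gamma_i-1+o(1). \tag{20}$$

Let $i<j$, $n_i\le n<n_{i+1}$ and $t=t_{n+1}$. Then

$$u_n=u_{n+1}+t\omega_{n+1}a_i,\qquad\langle a_i,u_{n+1}\rangle=tN_{n+1}-(t-1)N_n .$$

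Expanding $|u_n|^2$ and using (5), we find that

$$\mathcal E_n-\mathcal E_{n+1}=\delta_ntN_n+(\omega_{n+1}-1)\big(t^2N_{n+1}-(t^2-t)N_n\big)+\tfrac12t^2\omega_{n+1}^2|a_i|^2 .$$

By (17), (18) and Lemma 5, the numbers $|a_i|$, $|N_n|$, $|N_{n+1}|$ and $\omega_{n+1}-1$ are at most $K/n^2$, where $K$ depends only on $h$. Therefore

$$|\mathcal E_{n_j}-\mathcal E_{n_1}|\le K'\sum_{n\ge n_1}\Big(\frac{\delta_n}n+\frac1{n^2}\Big)=o(1),$$

where $K'$ also depends only on $h$. Comparing (20) for $i=1$ and $i=j$, we get $\gamma_j=3+o(1)$, with a bound independent of $j$. In particular, $\gamma_j\in[\frac52,\frac72]$. This completes the induction and proves the claim.

*Step 4: the active functional.* Let $j,k\ge1$. By (17) and Step 3, up to errors $o(1)$,

$$h^2\langle a_k,V_j\rangle=\begin{cases}4,&k=j,\\-1,&|k-j|\in\{1,2\},\end{cases}\qquad
h^2\langle a_k,M_j\rangle=\begin{cases}3/2,&k\in\{j-1,j\},\\-1,&k\in\{j-2,j+1\},\\-1/2,&k\in\{j-3,j+2\}.\end{cases}$$

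For all other $k$, these inner products are exactly zero. The two entries close to $3/2$ are exactly equal, by (19).

Now fix $h$ and $n_1$ so that Step 3 applies and all these errors are less than $1/8$. Then $|\langle a_k,v\rangle|\le\langle a_j,v\rangle$ for each $v\in\{M_j,V_j,M_{j+1}\}$. By (18),

$$|\langle a_k,\bar x_n\rangle|\le\langle a_j,\bar x_n\rangle\qquad(j,k\ge1,\ \ n_j\le n\le n_{j+1}). \tag{21}$$

We also have $h^2\langle a_j,b_n\bar x_n\rangle\ge1$ for these $n$, and $h^2b_n|a_j|$ is bounded. Hence $\inf|\bar x_n|>0$.

*Step 5: the first block.* It remains to reach this trajectory from rest. On $I_0$, induction gives $\mu_{n-1}<\mu_n\le\lambda_n$. Since $t_{n_1}>1$, the number $\tau:=w_0-\mu_{n_1}$ is positive. By the compactness of $\Delta$, it lies between two positive constants. For $\xi>0$, define

$$a_0:=\frac{\bar x_{n_1}+\xi e-U_1}\tau,\qquad U_0:=U_1+w_0a_0 .$$

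For $n\in I_0$ we have $x_n=U_0-\mu_na_0$, so $x_{n_1}=\bar x_{n_1}+\xi e$. Consequently,

$$x_n=x_{n_1}+(\mu_{n_1}-\mu_n)a_0\quad(n\in I_0),\qquad x_n=\bar x_n+\frac{\xi R_1}{b_n}\,e\quad(n\ge n_1).$$

Put $\nu:=\langle a_0-a_1,x_{n_1}\rangle$. For $n\ge n_1$,

$$\tau\langle a_0,x_n\rangle=\xi^2R_1/b_n+O(1),\qquad\tau\nu=\xi^2+O(1),$$

where the terms $O(1)$ are bounded independently of $n$, $\xi$ and $\omega$. For $n>n_1$ we have $R_1/b_n\le R_1/b_{n_1+1}<1$. We can thus fix $\xi$, independently of $\omega$, so that

$$|a_0|\ge\sup_{k\ge1}|a_k|\qquad\text{and}\qquad|\langle a_0,x_n\rangle|\le\nu\quad(n>n_1).$$

Define

$$N(x):=\max\Big\{|\langle a_0,x\rangle|-\nu,\ \sup_{k\ge1}|\langle a_k,x\rangle|\Big\}.$$

This functional is even, convex, Lipschitz and nonnegative, and $N(0)=0$.

If $n\in I_j$ with $j\ge1$, then $N(x_n)=\langle a_j,x_n\rangle$ by (21), since $e\perp a_k$ for $k\ge1$. If $n\in I_0$, then for every $k\ge1$,

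$$\langle a_0,x_n\rangle-\nu=\langle a_1,x_{n_1}\rangle+(\mu_{n_1}-\mu_n)|a_0|^2\ge|\langle a_k,x_n\rangle|,$$

so $N(x_n)=\langle a_0,x_n\rangle-\nu$. This proves (M1).

These values are continuous in $\omega$. They are at most $K/n^2$ for $n>n_1$, and the finitely many others are bounded on $\Delta$. Hence (M2) holds as well. Finally, $(u_n)$ tends weakly to zero, and therefore so does $(x_n)$, while $|x_n|\ge|\bar x_n|$ for $n\ge n_1$. Lemma 6 completes the proof. □

*Proof of Theorem 1.* (a) If $\lim\delta_n>0$, then $\sum t_n\Phi_n<\infty$ by Lemma 2, and Lemma 3 applies. Otherwise $\delta_n\to0$, and Lemma 7 provides a counterexample.

(b) Suppose that $\sum\delta_n/n=\infty$. If $(\delta_n)$ is eventually nonincreasing, apply Lemma 4 with $\eta_n=\delta_n$ for large $n$. If it is eventually nondecreasing, apply that lemma with a small positive constant sequence. When $\sum\delta_n/n<\infty$, Lemma 8 provides a counterexample. □

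The even example takes a simple form for the method of averaged projections, which is scheme (7) of [14].

**Corollary 9.** *Let $(t_n)$ be admissible with $\sum\delta_n/n<\infty$, as is the case for FISTA. There is a closed convex set $C\subset\ell^2$ such that all the orbits of*

$$S=\tfrac12(P_C+P_{-C})$$

*converge strongly, while some sequence (4) converges weakly and has no strong cluster point.*

*Proof.* Let $C=\operatorname{epi}\psi\subset\ell^2\times\mathbb R\cong\ell^2$ be the set obtained in Lemma 8. The mapping $S$ belongs to the MSCFP with $C_1=C$, $C_2=-C$, $\alpha_1=\alpha_2=1$, $s=1/L=1/2$ and no other constraints. Its objective is even, so its orbits converge strongly by Lemma 4 with $\delta_n\equiv1$.

Since $\psi$ is even, $P_C(y,0)=(x,\psi(x))$ implies $P_{-C}(y,0)=(x,-\psi(x))$. Thus $S$ leaves $\ell^2\times\{0\}$ invariant and acts there as the mapping of Lemma 8. □

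The sets $C$ and $-C$ in this corollary are disjoint. Our last result shows that inconsistency is unavoidable in all these examples. That convexity of a root of the objective compensates for low friction was observed, in continuous time, in [17].

**Theorem 10.** *Let $(t_n)$ be any admissible sequence, and suppose that $\sqrt{F-\min F}$ is convex, as it is for every consistent MSCFP. If all the orbits of $S$ converge strongly, then every sequence (4) converges strongly to a minimizer of $F$.*

*Proof.* For a consistent MSCFP we have $\min F=0$. By (1), $\sqrt f$ is the Euclidean norm of a vector of nonnegative convex functionals, and so it is convex.

In general, take $z=x^*$ in (10), with $t=t_{n+1}$. The hypothesis gives $t^2\Phi(w)\le(t-1)^2\Phi_n$, and hence

$$E_{n+1}(x^*)\le E_n(x^*)-\big(t_n^2-(t-1)^2\big)\Phi_n .$$

The coefficient of $\Phi_n$ is at least $t-1$ by (3), and it is at least $3/4$ when $t\le3/2$. It is therefore always at least $t/3$. Thus $\sum t_n\Phi_n<\infty$, and Lemma 3 applies. □

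In particular, for $0<s\le1/L$, both criteria for strong convergence given in [14] remain valid for FISTA: symmetry of each of the sets, and a solution set with nonempty interior. Corollary 9 shows that it is not enough for the family of sets to be symmetric as a whole, although this suffices without acceleration.

Theorem 10 also recovers the strong convergence of FISTA for affinely constrained quadratic problems [4]. Indeed, after a minimizer is translated to the origin, such an objective is even and $\sqrt{F-\min F}$ is convex.

The mapping $S$ of Lemma 6 is both a gradient step for $f$ and the proximal mapping of $\psi^2/2$. Lemmata 7 and 8 therefore apply to Nesterov's method for smooth functionals and to the accelerated proximal point method.

Monotonicity of the slack was used only to make the hypotheses of the positive and negative lemmata complementary. We do not claim a characterization for oscillating $(\delta_n)$.

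## References

[1] F. Alvarez, *On the minimizing property of a second order dissipative system in Hilbert spaces*, SIAM J. Control Optim. **38** (2000), 1102–1119.

[2] H. Attouch, Z. Chbani, J. Peypouquet and P. Redont, *Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity*, Math. Program. **168** (2018), 123–175.

[3] J.-B. Baillon, R. E. Bruck and S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math. **4** (1978), 1–9.

[4] S. Bartz, H. H. Bauschke, Y. Gao and W. M. Moursi, *Strong convergence of FISTA for affinely constrained convex quadratic minimization*, arXiv:2604.01636 (2026).

[5] H. H. Bauschke, E. Matoušková and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal. **56** (2004), 715–738.

[6] H. H. Bauschke and T. T. Tung, *FISTA converges only weakly*, arXiv:2612.10287 (2026).

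[7] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. **2** (2009), 183–202.

[8] R. I. Boţ, J. Fadili and D.-K. Nguyen, *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, arXiv:2510.22715 (2025).

[9] R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal. **18** (1975), 15–26.

[10] Y. Censor, T. Elfving, N. Kopf and T. Bortfeld, *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Problems **21** (2005), 2071–2084.

[11] A. Chambolle and Ch. Dossal, *On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm"*, J. Optim. Theory Appl. **166** (2015), 968–982.

[12] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

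[13] U. Jang and E. K. Ryu, *Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof*, arXiv:2510.23513 (2025).

[14] E. Masad and S. Reich, *A note on the multiple-set split convex feasibility problem in Hilbert space*, J. Nonlinear Convex Anal. **8** (2007), 367–371.

[15] I. Miyadera and K. Kobayasi, *On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces*, Nonlinear Anal. **6** (1982), 349–365.

[16] Y. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Dokl. Akad. Nauk SSSR **269** (1983), 543–547.

[17] W. Su, S. Boyd and E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: theory and insights*, J. Mach. Learn. Res. **17** (2016), no. 153, 1–43.
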